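# Fast rates for distance metric learning can reverse

Claude

*Autonomous unpublished manuscript*

**The exact learning curve of square-loss metric learning on two Gaussian classes**

**Abstract**
Distance metric learning (DML) fits a Mahalanobis matrix to all pairs formed from $N$ labelled examples. For smooth losses and strongly convex objectives, Ye, Zhan and Jiang (2019) bounded the excess risk by $\mathcal O(\kappa\epsilon^*/N+1/N^2)$ once $N$ is of order $\kappa^2$, up to logarithms. Here $\kappa$ is a condition number and $\epsilon^*$ is the risk of the optimal metric. They asked whether pairs bring the faster rate earlier. We compute the excess risk, with its leading constants, in their model problem: square loss, a fixed Frobenius regularizer (possibly zero), and two classes $\mathcal N(\pm\mathbf 1,\eta I_d)$. We learn a full symmetric matrix, with $d\to\infty$ and $N/d\to\infty$. Except at one regularization weight, the excess risk falls like $d^2/N^2$ until $N\asymp d^{5/3}$. It then *grows linearly in $N$*, by a factor of order $d^{1/3}$, until $N\asymp d^2\asymp\kappa$. After that it has order $\kappa\epsilon^*/N$. So in this model the $1/N^2$ rate does occur, but it ends long before the known threshold. The increase persists under the positive semi-definite constraint. Finally, no learner improves on the order $\epsilon^*\min\{1,\kappa/N\}$ uniformly over distributions whose densities are within a constant factor of the model's.

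**Keywords** Distance metric learning · Excess risk · Lower bounds · Learning curves

## 1 Introduction

A metric learner turns $N$ labelled examples into $N(N-1)$ similar or dissimilar pairs. The standard analysis replaces these dependent pairs by $\lfloor N/2\rfloor$ independent ones. This gives upper bounds, but it cannot show what the remaining pairs do.

For examples $\mathbf z_i=(\mathbf x_i,y_i)$ with $\mathbf x_i\in\mathbb R^d$, let $A_{ij}=(\mathbf x_i-\mathbf x_j)(\mathbf x_i-\mathbf x_j)^\top$. The squared Mahalanobis distance is $\langle A_{ij},M\rangle$. Let $q_{ij}=1$ if $y_i=y_j$ and $q_{ij}=-1$ otherwise. Given a loss $\ell$, a threshold $\gamma$ and a regularizer $\Omega$, the empirical and expected objectives are

$$\hat F(M)=\frac1{N(N-1)}\sum_{i\ne j}\ell\big(q_{ij}(\gamma-\langle A_{ij},M\rangle)\big)+\Omega(M),\tag{1}$$

$$F(M)=\underbrace{\mathbb E\,\ell\big(q_{12}(\gamma-\langle A_{12},M\rangle)\big)}_{\epsilon(M)}+\Omega(M).\tag{2}$$

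Their minimizers are $\hat M$ and $M^*$, and we write $\epsilon^*=\epsilon(M^*)$. The *excess risk* is $F(\hat M)-F(M^*)$.

Suppose that $\ell$ is non-negative, convex and $\beta$-smooth, that $\|A_{ij}\|_F\le A$, that $F$ is $\lambda$-strongly convex, and that $\Omega$ is convex and Lipschitz on a bounded domain. Put $\kappa=\beta A^2/\lambda$. Ye et al. (2019, Theorem 1) proved that, with high probability,

$$F(\hat M)-F(M^*)=\mathcal O\Big(\frac{\kappa\epsilon^*}{N}+\frac1{N^2}\Big)\qquad\text{when }N\ge C\kappa^2.\tag{3}$$

We have suppressed logarithms and the problem constants in the second term, and we quote the threshold as it is derived in their proof. They tested Eq. 3 on two Gaussian classes with the square loss. They then suggested that pairwise information may allow a smaller threshold, and that in high dimension the rate may even beat $1/N^2$.

In this paper we solve that Gaussian problem, for full matrices, throughout the range $N\gg d\to\infty$. There are three results.

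- **An exact learning curve (Theorem 1).** The excess risk has a $1/N^2$ phase, a phase of linear growth, and a $1/N$ phase. In the last phase it attains the order of the first term of Eq. 3.
- **The same growth under the positive semi-definite (PSD) constraint (Theorem 2).**
- **A lower bound for every learner (Theorem 3).** For $N\ge\kappa$, the order $\kappa\epsilon^*/N$ cannot be improved uniformly over a neighbourhood of the model.

We first review related work and state the results. The proofs are in Sect. 6, and Sect. 7 discusses what remains open.

## 2 Related work

The reduction to independent pairs is a classical device for U-statistics. It was used for ranking by Clémençon et al. (2008) and for DML by Cao et al. (2016). Ye et al. (2019) combined it with the $1/N^2$-type analysis of Zhang et al. (2017). Li and Liu (2021) obtained such bounds for nonconvex pairwise losses under gradient dominance, once $N$ exceeds the number of parameters times a squared condition number. Zhu et al. (2024) obtained them for pointwise losses by stability, again from a threshold of order $\kappa^2$. All of these are upper bounds that decrease with $N$.

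Lower bounds are known for independently drawn pairs (Verma and Branson 2015), for independently drawn triplets (Mason et al. 2017), and for worst-case pairwise losses (Shen et al. 2019). We know of no earlier computation of the high-dimensional excess risk of Eq. 1, nor of a proof that it can grow by a power of the dimension.

More data is known to hurt in regression (Nakkiran 2019; Loog and Viering 2022). The closest results concern multiple descent in kernel regression (Liang et al. 2020; Misiakiewicz 2022). Up to scaling, the function $H$ below is the known variance function of ridge regression (Dobriban and Wager 2018). Our contribution is to show that the dependent pairs induce such a regression, to bound the error of this reduction at every $N\gg d$, and to identify an additional $1/N^2$ term.

Several ingredients are borrowed. We decompose the pairs as in Hoeffding (1948) and in classical scaling (Torgerson 1952). That the degenerate part of a U-statistic acts as a multiple of the identity was seen for Kendall's tau by Bandeira et al. (2017); see also Benaych-Georges and Espana (2025). Treating the lengths of Gaussian vectors as noise independent of their directions comes from ellipsoid fitting (Potechin et al. 2023; Bandeira et al. 2024).

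## 3 Learning curve analysis

### 3.1 Preliminaries

Fix $\eta>0$, $\gamma>1$ and $\lambda'\ge0$. The model of Ye et al. (2019, Sect. 7) is

$$y\sim\mathrm{Unif}\{-1,1\},\quad \mathbf x\mid y\sim\mathcal N(y\mathbf 1,\eta I_d),\quad \ell(t)=(t-1)^2,\quad \Omega(M)=\lambda'\|M\|_F^2.\tag{4}$$

The examples are i.i.d. As in their analysis, we minimize over all symmetric matrices; Sect. 4 adds the PSD constraint. Their simulations restricted $M$ to be diagonal, and we make no claim about those plots.

Define $a=\gamma-1$, $\omega=1+\lambda'/(4\eta^2)$, and

$$H(\tau)=\frac{1+\omega}{4}\left(\frac{1+\omega+\tau}{\sqrt{(1+\omega+\tau)^2-4\tau}}-1\right).\tag{5}$$

Then $H(\tau)\sim(1+\omega)/(2\tau)$ as $\tau\to\infty$, and $H(\tau)\sim\tau/(2+2\omega)$ as $\tau\to0$.

Limits are taken as $d\to\infty$ with $N=N(d)$. Constants may depend on $\eta,\gamma,\lambda'$. The symbols $o_P$, $\mathcal O_P$ and $\Theta_P$ denote orders in probability.

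### 3.2 The excess risk of distance metric learning

**Theorem 1** *In the model of Eq. 4, let $d\to\infty$ and $N/d\to\infty$. Then $\epsilon^*=(2a^2+4\eta+o(1))/d$, and*

$$F(\hat M)-F(M^*)=\Big[a^2\Big(1-\frac2\omega\Big)^2+o_P(1)\Big]\frac{d^2}{N^2}+\big[1+o_P(1)\big]\,\epsilon^*H\Big(\frac{d^2}{2N}\Big).\tag{6}$$

For example, take $\gamma=2$, as Ye et al. did, and no regularizer. The excess risk is then

$$(1+o_P(1))\left[\frac{d^2}{N^2}+\frac{1+2\eta}{d}\left(\frac{d^2+4N}{\sqrt{d^4+16N^2}}-1\right)\right].$$

**Remark 1** Equation 6 has three phases.

| Sample size | Leading term of the excess risk | Trend |
|---|---|---|
| $d\ll N\ll d^{5/3}$, with $\omega\ne2$ | $a^2(1-2/\omega)^2\,d^2/N^2$ | falls as $1/N^2$ |
| $d^{5/3}\ll N\ll d^2$ | $(1+\omega)\,\epsilon^*N/d^2$ | grows as $N$ |
| $N\gg d^2$ | $\epsilon^*d^2/(4(1+\omega)N)$ | falls as $1/N$ |

The excess risk has order $d^{-4/3}$ at $N\asymp d^{5/3}$ and order $d^{-1}$ at $N\asymp d^2$. It returns to order $d^{-4/3}$ only at $N\asymp d^{7/3}$.

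**Remark 2** The second term peaks at $N=d^2/(2+2\omega)$, where

$$H=\frac{1+\omega}4\Big(\sqrt{1+1/\omega}-1\Big)>\frac18 .$$

No fixed regularization weight removes the peak. Without a regularizer it lies at $N=d^2/4$ and has height $\frac{\sqrt2-1}{2}\epsilon^*$. It is not caused by a singular Hessian: for all $N\gg d$, the empirical objective is strongly convex with a constant modulus, with probability tending to one (Eq. 15).

**Remark 3** Equation 3 assumes bounded data. To meet this assumption, condition on $\|\mathbf x-y\mathbf 1\|^2\le4\eta d$, which fails with probability at most $e^{-d/2}$. If $N$ is polynomial in $d$, the conditioned and original samples can be coupled to agree with probability $1-o(1)$. The coefficients of the quadratic $F$ change by exponentially small amounts. By uniform strong convexity (Eq. 9), so does $M^*$. Our theorems therefore hold for the conditioned distributions when $N$ is polynomial in $d$.

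The conditioned model has $\beta=2$, $A\asymp d$ and $\lambda\asymp1$. The constraint $\|M\|_F\le1$ is inactive with probability tending to one. So the hypotheses of Eq. 3 hold with $\kappa\asymp d^2$.

**Remark 4** We can now say how far Eq. 3 can be improved on this model. For $N\ge\kappa$ the excess risk is $\Theta_P(\kappa\epsilon^*/N)$. The first term of Eq. 3 is thus attained throughout its range of validity, although $\epsilon^*\to0$. The $1/N^2$ law holds instead for $\kappa^{1/2}\ll N\ll\kappa^{5/6}$.

The early gain cannot be expressed by a smaller threshold. The excess risk is $o_P(\epsilon^*)$ for $\kappa^{3/4}\ll N\ll\kappa$. Yet, by Remark 2, a guarantee of excess risk at most $\epsilon^*/8$ for all $N\ge N_0$ needs $N_0$ of order at least $\kappa$.

**Remark 5** At $\lambda'=4\eta^2$ the coefficient of $d^2/N^2$ vanishes. The excess risk is then $o_P(d^2/N^2)$ for $d\ll N\ll d^{5/3}$. So the $1/N^2$ law can be beaten in high dimension, but among fixed weights this happens only at that one.

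## 4 Analysis under the PSD constraint

For large $d$, the matrix $M^*$ is positive definite (Eq. 10), so it also minimizes $F$ over the PSD cone. Let $\hat M_+$ minimize $\hat F$ over that cone.

**Theorem 2** *Assume the conditions of Theorem 1, and put $C_0=(1/2+\eta/a^2)/\omega$.*

*(a) If $N/d^2\to0$ or $\liminf N/d^2>C_0$, then*

$$F(\hat M_+)-F(M^*)=\big[1+o_P(1)\big]\,\epsilon^*H\Big(\frac{d^2}{2N}\Big)+\mathcal O_P\Big(\frac{d^2}{N^2}\Big).$$

*(b) If $N\asymp d^2$, then $F(\hat M_+)-F(M^*)=\Theta_P(\epsilon^*)$.*

**Remark 6** The last two rows of the table therefore hold for $\hat M_+$ with the same constants. The excess risk again grows by a factor of order at least $d^{1/3}$. For the first row we prove only the upper bound $\mathcal O_P(d^2/N^2)$.

## 5 A lower bound for arbitrary learners

Let $P$ be the distribution in Eq. 4. Let $\mathcal P$ consist of the distributions $P'$ with $1/2\le dP'/dP\le3/2$, and let $F_{P'}$ be the expected objective under $P'$. Since $F/4\le F_{P'}\le9F/4$, and likewise for the Hessians, all these problems have optimal risk of order $\epsilon^*$ and strong convexity modulus of order one.

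**Theorem 3** *There is $c_0>0$ such that the following holds for all large $d$ and all $N\ge2$. For every learner that maps $N$ examples to a symmetric matrix $\tilde M$, there is $P'\in\mathcal P$ under which, with probability at least $1/2$,*

$$F_{P'}(\tilde M)-\min_{M=M^\top}F_{P'}(M)\ge c_0\,\epsilon^*\min\{1,d^2/N\}.\tag{7}$$

**Remark 7** Changing the algorithm cannot improve the order of the first term of Eq. 3. Nor can any algorithm achieve the small excess risk of the range $d^{3/2}\ll N\ll d^2$ uniformly over $\mathcal P$.

## 6 Proofs of the Theorems

The residual of a pair splits into a mean, one term for each example, and an interaction. The terms for single examples form a regression with $N$ observations and about $d^2/2$ parameters. The interactions act on this regression as a ridge penalty centred near $M^*$, even when $\lambda'=0$. The regression fits more noise as $N$ grows toward $d^2$, which causes the increase. The $1/N^2$ term is an error in the average squared distance.

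### 6.1 Notation and basic identities

We write $s\lesssim t$ for $s=\mathcal O_P(t)$. When such a bound involves a test matrix $X$ or a test vector, it holds uniformly in that matrix or vector. Put

$$p=d-1,\qquad \nu=\eta/d,\qquad \alpha=\sqrt{d/N}\to0,\qquad \tau=d^2/(2N).$$

By passing to subsequences, we may assume that $\tau$ converges in $[0,\infty]$.

**Coordinates.** Let $v=\langle\mathbf x,\mathbf 1\rangle/d$. Let $\mathbf g\in\mathbb R^p$ be $\eta^{-1/2}$ times the component of $\mathbf x$ orthogonal to $\mathbf 1$. Then $v=y+\sqrt\nu\,\zeta$, where $\zeta$ and $\mathbf g$ are standard Gaussian and $y,\zeta,\mathbf g$ are independent.

From now on $\mathbf x=(v,\mathbf g)$, and $M$ is transformed by the congruence that preserves all distances. This also preserves the PSD cone. In block notation the regularizer becomes

$$\Omega(M)=4(\omega-1)\big(\nu^2M_{vv}^2+2\nu\|M_{gv}\|^2+\|M_{gg}\|_F^2\big).\tag{8}$$

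We identify a $p\times p$ matrix with a matrix supported on the $gg$ block. Let $\mathcal T$ be the space of traceless symmetric matrices of this kind. Its dimension is $m=(p-1)(p+2)/2$, and $\Pi$ is the orthogonal projection onto it.

**The expected objective.** The loss of a pair is $(\gamma-y_1y_2-\langle A_{12},M\rangle)^2$. Hence $F(M^*+X)-F(M^*)=Q(X)$, where $Q(X)=\mathbb E\langle A_{12},X\rangle^2+\Omega(X)$. Let $\Sigma=\operatorname{diag}(1+\nu,I_p)$ be the covariance of $\mathbf x$. Computing the mean and variance of $\langle A_{12},X\rangle$ gives

$$\begin{aligned}Q(X)&=4\langle X,\Sigma\rangle^2+Q_0(X),\\ Q_0(X)&=(4+16\nu+8\nu^2)X_{vv}^2+16(1+\nu)\|X_{gv}\|^2+8\|X_{gg}\|_F^2+\Omega(X).\end{aligned}\tag{9}$$

Thus $4\|X\|_F^2\le Q_0(X)\le C\|X\|_F^2$. We use the same letter for a quadratic form and its bilinear form. For $X\in\mathcal T$ and any symmetric $X'$, we have $Q(X',X)=4(1+\omega)\langle X',X\rangle$.

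**The optimal metric.** By orthogonal invariance in $\mathbf g$, we have $M^*=\operatorname{diag}(w,\theta I_p)$. At the point $(w,p\theta)=(1/2,a/2)$, the residual $\gamma-y_1y_2-\langle A_{12},M\rangle$ is

$$r^0=a\Big(1-\frac{\|\mathbf g_1-\mathbf g_2\|^2}{2p}\Big)-\sqrt\nu\,(y_1-y_2)(\zeta_1-\zeta_2)-\frac\nu2(\zeta_1-\zeta_2)^2.$$

Independence gives $\mathbb E[r^0(v_1-v_2)^2]=\mathcal O(\nu)$ and $\mathbb E[r^0\|\mathbf g_1-\mathbf g_2\|^2/p]=-4a/p-2\nu$. Together with Eq. 8, this shows that the gradient of $F$ in the variables $(w,p\theta)$ is $\mathcal O(1/d)$ at that point. By Eq. 9, the Hessian in these variables is bounded below by a positive constant. Therefore

$$w=\tfrac12+\mathcal O(1/d),\qquad p\theta=\tfrac a2+\mathcal O(1/d).\tag{10}$$

Let $r_{ij}$ be the residual at $M^*$. Then $\|r_{12}-r^0\|_{L^4}=\mathcal O(1/d)$ and $\|r_{12}\|_{L^4}=\mathcal O(d^{-1/2})$. Since $\mathbb E(r^0)^2=2a^2/p+4\nu+3\nu^2$, we obtain

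$$\epsilon^*=(4+o(1))\sigma^2,\qquad\text{where }\sigma^2=\frac{a^2}{2p}+\nu.$$

This proves the first claim of Theorem 1.

**The noise.** Write $\mathbf g=\sqrt\rho\,\mathbf u$ with $\rho=\|\mathbf g\|^2/p$. The vector $\mathbf u$ is uniform on the sphere of radius $\sqrt p$ and is independent of $\rho$. The formula for $r^0$ gives

$$\bar r:=\mathbb E[r_{12}\mid\mathbf z_1=\mathbf z]=-\tfrac a2(\rho-1)-\sqrt\nu\,y\zeta+\mathcal O(1/d)\quad\text{in }L^2.$$

A standardized sum of $p$ i.i.d. variables with finite fourth moment is within $\mathcal O(p^{-1/2})$ of $\mathcal N(0,1)$ in quadratic Wasserstein distance (Rio 2009). So the quantile coupling gives a standard Gaussian $\chi=\chi(\rho)$ with $\|\chi-\sqrt{p/2}\,(\rho-1)\|_{L^2}=\mathcal O(p^{-1/2})$. Set $\xi=-a\chi/\sqrt{2p}-\sqrt\nu\,y\zeta$. Then

$$\xi\sim\mathcal N(0,\sigma^2),\qquad \xi\text{ is independent of }(y,\mathbf u),\qquad\|\bar r-\xi\|_{L^2}=\mathcal O(1/d).\tag{11}$$

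**The empirical objective.** From here on, bars over sample quantities denote sample means, and tildes denote centring. On $\mathbb R^N$ we use $\langle\mathbf b,\mathbf c\rangle_N=\frac1N\sum_ib_ic_i$, and products of vectors are entrywise. Let $J$ be the centring operator and $S=\frac1N\sum_i\tilde{\mathbf x}_i\tilde{\mathbf x}_i^\top$. Second moments and the sub-Gaussian covariance bound (Vershynin 2018, Theorem 4.6.1) give

$$\|S-\Sigma\|_{op}+\|\bar{\mathbf x}\|\lesssim\alpha,\qquad\|S-\Sigma\|_F\lesssim\frac d{\sqrt N},\qquad\Big\|\frac1N\sum_i\mathbf u_i\mathbf u_i^\top\Big\|_{op}\lesssim1.\tag{12}$$

Since $\nabla F(M^*)=0$, we can write $\hat F(M^*+X)=\hat F(M^*)-2\langle\hat G,X\rangle+\hat Q(X)$, where $\hat Q$ is a quadratic form and

$$\hat G=\frac1{N(N-1)}\sum_{i\ne j}r_{ij}A_{ij}-\mathbb E[r_{12}A_{12}].$$

Put $(\Psi X)_i=\tilde{\mathbf x}_i^\top X\tilde{\mathbf x}_i-\langle X,S\rangle$. Then

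$$\langle A_{ij},X\rangle=2\langle X,S\rangle+(\Psi X)_i+(\Psi X)_j-2\tilde{\mathbf x}_i^\top X\tilde{\mathbf x}_j.$$

The four terms are orthogonal when summed over all $(i,j)$, and $A_{ii}=0$. Hence

$$\hat Q(X)=\frac N{N-1}\Big[4\langle X,S\rangle^2+2\|\Psi X\|_N^2+4\langle SXS,X\rangle\Big]+\Omega(X).\tag{13}$$

Let $\Lambda X=(\mathbf x_i^\top X\mathbf x_i)_i$. Since $J\Lambda X-\Psi X=2(\tilde{\mathbf x}_i^\top X\bar{\mathbf x})_i$, Eq. 12 gives

$$\|J\Lambda X-\Psi X\|_N\lesssim\alpha\|X\|_F.\tag{14}$$

Write $\|X\|_{\hat Q}=\hat Q(X)^{1/2}$. The mean of $\Lambda X$ is $\langle X,S\rangle+\bar{\mathbf x}^\top X\bar{\mathbf x}$, so Eqs. 12–14 imply

$$\begin{gathered}\|X\|_F+|\langle X,S\rangle|+\|\Psi X\|_N+\|\Lambda X\|_N\lesssim\|X\|_{\hat Q},\\ |\langle X,\Sigma\rangle|\lesssim(1+d/\sqrt N)\,\|X\|_{\hat Q}.\end{gathered}\tag{15}$$

In particular, $\hat M$ and $\hat M_+$ are unique with probability tending to one.

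**The induced regression.** Let $\phi_i=\mathbf u_i\mathbf u_i^\top-I_p\in\mathcal T$. Then $\|\phi_i\|_F^2=p(p-1)$, and $\mathbb E\langle\phi_i,X\rangle^2=\frac{2p}{p+2}\|X\|_F^2$ for $X\in\mathcal T$. Define

$$\Phi X=(\langle\phi_i,X\rangle)_i,\qquad\Phi^*\mathbf c=\frac1N\sum_ic_i\phi_i,\qquad K=\tfrac12\Phi\Phi^*,$$

$$\mathbf b=(K+\omega)^{-1}\boldsymbol\xi,\qquad W=\tfrac12\Phi^*\mathbf b\in\mathcal T,\qquad\mathbf f=\Phi W=K\mathbf b.$$

The matrix $W$ satisfies the ridge equation

$$2\Phi^*\boldsymbol\xi=2\Phi^*\mathbf f+4\omega W.\tag{16}$$

The matrix $K$ has entries $(\langle\mathbf u_i,\mathbf u_j\rangle^2-p)/(2N)$. We use two known facts about it.

- **(K1)** If $\tau\to\infty$, then $\|K/\tau-I\|_{op}\lesssim d^{-1}+\tau^{-1/2}$ (Bandeira et al. 2024, Lemma 2.1).
- **(K2)** If $\tau\to\tau_0\in(0,\infty)$, the spectral distribution of $K/\tau$ converges to the Marchenko–Pastur law with mean one and ratio $1/\tau_0$ (Misiakiewicz 2022, Sects. 1.1.1 and 3.2, degree two).

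### 6.2 The learning curve

*Proof of Theorem 1* Write $\hat M=M^*+W+\Delta$. We use three lemmas, each under the conditions of the theorem.

**Lemma 1** $\|\hat G-2\Phi^*\boldsymbol\xi\|_F\lesssim N^{-1/2}$ *and* $\|\Delta\|_{\hat Q}\lesssim N^{-1/2}$.

**Lemma 2** $Q(W)=4(1+\omega)\|W\|_F^2=(1+o_P(1))\,\epsilon^*H(\tau)$.

**Lemma 3** *If $\tau\to\infty$, then* $\langle\Delta,\Sigma\rangle=\big[\frac a2\big(\frac2\omega-1\big)+o_P(1)\big]\frac dN$.

Let $L_N=d^2/N^2+\epsilon^*H(\tau)$. If $\tau\to\infty$, then $1/N=o(d^2/N^2)$. Otherwise $\epsilon^*H(\tau)\asymp d/N$. In both cases $1/N=o(L_N)$.

By Lemma 1 and Eq. 15, $Q_0(\Delta)\lesssim1/N$. Also $\langle W,\Sigma\rangle=0$. So Eq. 9, Lemma 2 and the triangle inequality for $Q_0^{1/2}$ give

$$Q(W+\Delta)=4\langle\Delta,\Sigma\rangle^2+\epsilon^*H(\tau)+o_P(L_N),\qquad\langle\Delta,\Sigma\rangle^2\lesssim\frac1N+\frac{d^2}{N^2},\tag{17}$$

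where the second bound comes from Eq. 15. If $\tau$ is bounded, both $\langle\Delta,\Sigma\rangle^2$ and $d^2/N^2$ are $o_P(L_N)$, and Eq. 6 follows. If $\tau\to\infty$, it follows from Lemma 3. □

*Proof of Lemma 1* We treat the gradient first and then the normal equations.

*Step 1: the gradient.* Let $h(\mathbf z_1)=\mathbb E[r_{12}A_{12}\mid\mathbf z_1]$. By Hoeffding's decomposition, $\hat G$ is $\frac2N\sum_i(h(\mathbf z_i)-\mathbb Eh)$ plus a degenerate U-statistic. The expected squared norm of the latter is at most

$$\frac2{N(N-1)}\mathbb E\|r_{12}A_{12}\|_F^2=\mathcal O(d/N^2)=o(1/N).$$

Writing $\mathbb E_2$ for expectation over $\mathbf z_2$, we have

$$h(\mathbf z_1)=\bar r\,\mathbf x_1\mathbf x_1^\top-\mathbf x_1\mathbb E_2[r_{12}\mathbf x_2]^\top-\mathbb E_2[r_{12}\mathbf x_2]\mathbf x_1^\top+\mathbb E_2[r_{12}\mathbf x_2\mathbf x_2^\top].$$

Unit projections of $\mathbf x_2$ have bounded fourth moments. By Cauchy–Schwarz, both $\|\mathbb E_2[r_{12}\mathbf x_2]\|$ and $\|\mathbb E_2[r_{12}\mathbf x_2\mathbf x_2^\top]\|_{op}$ are at most $C(\mathbb E_2r_{12}^2)^{1/2}$. The last three terms therefore have Frobenius norm $\mathcal O(1)$ in $L^2$.

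For the first term, write

$$\bar r\,\mathbf x\mathbf x^\top-\xi\phi=\bar r\,(\mathbf x\mathbf x^\top-\phi)+(\bar r-\xi)\phi.$$

Here $\|\mathbf x\mathbf x^\top-\phi\|_F\le v^2+2|v|\|\mathbf g\|+p|\rho-1|+\sqrt p$, which is $\mathcal O(\sqrt d)$ in $L^4$. With $\|\bar r\|_{L^4}=\mathcal O(d^{-1/2})$ and Eq. 11, we get $\mathbb E\|h-\xi\phi\|_F^2=\mathcal O(1)$. Since $\mathbb E[\xi\phi]=0$, the first claim follows by independence of the examples.

*Step 2: the fitted values.* The definitions give $\|W\|_F+\|\mathbf f\|_N\le2\|\boldsymbol\xi\|_N\lesssim d^{-1/2}$.

Given all $(y_i,\mathbf u_i)$, the vector $\mathbf f$ is centred Gaussian with covariance $\sigma^2K^2(K+\omega)^{-2}$. This covariance is at most $\sigma^2I$, so

$$|\bar f|\lesssim(dN)^{-1/2},\qquad\Big\|\frac1N\sum_if_iy_i\mathbf u_i\Big\|\lesssim N^{-1/2}.\tag{18}$$

It is also at most $\sigma^2K$, so $\|f_i\|_{L^4}=\mathcal O(\alpha)$. By Hölder's inequality,

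$$\|\mathbf f\boldsymbol\delta\|_N\lesssim N^{-1/2}\quad\text{whenever }\max_i\|\delta_i\|_{L^4}=\mathcal O(d^{-1/2}).\tag{19}$$

This applies when $\delta_i$ is any of $\rho_i-1$, $1-\rho_i^{-1}$, $v_i^2/\rho_i-1$ or $v_i/\sqrt{\rho_i}-y_i$.

*Step 3: the normal equations.* Since $W\in\mathcal T$, we have $\Lambda W=\boldsymbol\rho\mathbf f$ and $\Sigma W\Sigma=W$. Equations 12, 14, 18 and 19 then give

$$|\langle W,S\rangle|+\|\Psi W-\mathbf f\|_N+\|SWS-W\|_F\lesssim N^{-1/2}.$$

Insert this into the bilinear form of Eq. 13, and replace $\Psi X$ by $\Lambda X$ using Eqs. 14, 15 and 18. The result is

$$\big|\hat Q(W,X)-2\langle\mathbf f,\Lambda X\rangle_N-4\omega\langle W,X\rangle\big|\lesssim N^{-1/2}\|X\|_{\hat Q}.\tag{20}$$

Next we replace $\Lambda X$ by $\Phi X$, using the identity

$$(\Lambda X-\Phi X)_i=(1-\rho_i^{-1})(\Lambda X)_i+\operatorname{Tr}X_{gg}+\frac{v_i^2}{\rho_i}X_{vv}+\frac{2v_i}{\sqrt{\rho_i}}X_{gv}^\top\mathbf u_i.$$

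Each of the four terms has inner product $\lesssim N^{-1/2}\|X\|_{\hat Q}$ with $\mathbf f$:

- For the first, use Eqs. 19 and 15.
- For the second, use Eq. 18 and $|\operatorname{Tr}X_{gg}|\le\sqrt d\,\|X\|_F$.
- For the third, replace $v_i^2/\rho_i$ by $1$ using Eq. 19, and then use Eq. 18.
- For the fourth, replace $v_i/\sqrt{\rho_i}$ by $y_i$ using Eqs. 19 and 12, and then use Eq. 18.

Combining this with Eqs. 16 and 20 and Step 1 gives

$$|\hat Q(W,X)-\langle\hat G,X\rangle|\lesssim N^{-1/2}\|X\|_{\hat Q}.$$

The normal equations state that $\hat Q(W+\Delta,X)=\langle\hat G,X\rangle$ for all $X$. Taking $X=\Delta$ proves the second claim. □

*Proof of Lemma 2* Let $T=K(K+\omega)^{-2}$, so that $\|W\|_F^2=\boldsymbol\xi^\top T\boldsymbol\xi/(2N)$. We claim that

$$\frac1N\operatorname{Tr}T=(1+o_P(1))\frac{2H(\tau)}{1+\omega}.\tag{21}$$

If $\tau\to\infty$, both sides are asymptotic to $1/\tau$, by (K1).

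If $\tau\to\tau_0\in(0,\infty)$, (K2) shows that $\frac1N\operatorname{Tr}(K+\omega)^{-1}$ converges to the positive root $s$ of $1/s=\omega+\tau_0/(1+s)$. Explicitly,

$$2\omega s=\sqrt{(1+\omega+\tau_0)^2-4\tau_0}-(\omega+\tau_0-1).$$

The bounded continuous function $t/(t+\omega)^2$ is the $\omega$-derivative of $\omega/(t+\omega)$. So $\frac1N\operatorname{Tr}T$ converges to $\partial_\omega(\omega s)$, which equals $2H(\tau_0)/(1+\omega)$.

If $\tau\to0$, consider the operator $\hat C=\frac12\Phi^*\Phi$ on $\mathcal T$. It has the same nonzero eigenvalues as $K$, and its mean is $\frac p{p+2}$ times the identity. Its expected squared Hilbert–Schmidt distance from that mean is at most $p^4/(4N)=o(m)$. Since $t/(t+\omega)^2$ is Lipschitz, $\operatorname{Tr}T=(1+o_P(1))\,m/(1+\omega)^2$. This proves Eq. 21 in the last case.

Now $0\preceq T\preceq I$, and $\operatorname{Tr}T=\Theta_P(\min\{N^2/d^2,d^2\})$ tends to infinity. Given $K$, the form $\boldsymbol\xi^\top T\boldsymbol\xi$ has mean $\sigma^2\operatorname{Tr}T$ and variance at most $2\sigma^4\operatorname{Tr}T$. Hence $Q(W)=(4+o_P(1))\sigma^2H(\tau)$, as required. □

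*Proof of Lemma 3* Here $d\ll N\ll d^2$, and all matrix errors are in Frobenius norm. We have $\max_i|\rho_i-1|=o_P(1)$ and $\|\boldsymbol\rho-\mathbf 1\|_N\lesssim d^{-1/2}$. Lemma 2 gives $\|W\|_F\lesssim\sqrt{N/d^3}$. By (K1), uniformly in $\mathbf c,\mathbf c'\in\mathbb R^N$,

$$\langle\Phi^*\mathbf c,\Phi^*\mathbf c'\rangle=\frac{d^2}N\Big(\langle\mathbf c,\mathbf c'\rangle_N+o_P(1)\|\mathbf c\|_N\|\mathbf c'\|_N\Big).\tag{22}$$

Let $D=S_{gg}-I_p$ and $U=\Phi^*\mathbf 1$. Since $\mathbf g_i\mathbf g_i^\top=\rho_i(\phi_i+I_p)$,

$$D=U+\Phi^*(\boldsymbol\rho-\mathbf 1)+(\bar\rho-1)I_p-\bar{\mathbf g}\bar{\mathbf g}^\top=U+\mathcal O_P(\alpha).$$

The first row and column of $S-\Sigma$ also have norm $\mathcal O_P(\alpha)$. By Lemma 1 and Eq. 15,

$$\langle\Delta,\Sigma\rangle=\langle\Delta,S\rangle-\langle\Delta,S-\Sigma\rangle=-\langle\Delta,U\rangle+\mathcal O_P(N^{-1/2}).\tag{23}$$

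Since $N^{-1/2}=o(d/N)$, it remains to compute $\langle\Delta,U\rangle$.

*Step 1: stationarity.* For all $i,j$, the residual of $\hat M$ has the form

$$\hat r_{ij}=e_i+e_j+2\tilde{\mathbf x}_i^\top\hat M\tilde{\mathbf x}_j-\tilde y_i\tilde y_j$$

for some $\mathbf e\in\mathbb R^N$. Put $c_i=\frac2N\sum_j\hat r_{ij}$ and $\mathbf k=\frac1N\sum_i\tilde y_i\tilde{\mathbf g}_i$. Expand $A_{ij}$ in the centred vectors. The $gg$ block of $\nabla\hat F(\hat M)=0$ then reads

$$4(S\hat MS)_{gg}-2\mathbf k\mathbf k^\top+4\tfrac{N-1}N(\omega-1)\hat M_{gg}=\frac1N\sum_ic_i\tilde{\mathbf g}_i\tilde{\mathbf g}_i^\top.\tag{24}$$

On the left, $(SM^*S)_{gg}=wS_{gv}S_{gv}^\top+\theta(I_p+D)^2$. Second moments give $\|\mathbf k\|\lesssim\alpha$ and $\|S_{gv}-\mathbf k\|\lesssim\alpha d^{-1/2}$. So both $4wS_{gv}S_{gv}^\top-2\mathbf k\mathbf k^\top$ and $\theta D^2$ are $\mathcal O_P(\alpha N^{-1/2})$. Also,

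$$\big(S(W+\Delta)S\big)_{gg}-W-\Delta_{gg}=\mathcal O_P\big(\alpha\|W+\Delta\|_F\big)=o_P(N^{-1/2}).$$

On the right, split $\mathbf c=\bar c\,\mathbf 1+\tilde{\mathbf c}$. In the part involving $\tilde{\mathbf c}$, replacing $\tilde{\mathbf g}_i$ by $\mathbf g_i$ costs $\mathcal O_P(\alpha\|\tilde{\mathbf c}\|_N)$. Equation 24 becomes

$$\begin{aligned}4\omega\theta I_p+8\theta D+4\omega(W+\Delta_{gg})={}&\bar c\,(I_p+D)+\Phi^*(\boldsymbol\rho\tilde{\mathbf c})+\langle\boldsymbol\rho-\mathbf 1,\tilde{\mathbf c}\rangle_NI_p\\&+\mathcal O_P(\alpha\|\tilde{\mathbf c}\|_N)+o_P(N^{-1/2}).\end{aligned}\tag{25}$$

*Step 2: the size of $\mathbf c$.* Take the trace of Eq. 25 and divide by $p$. Since $|\operatorname{Tr}\Delta_{gg}|/p\lesssim(dN)^{-1/2}=o(1/d)$, we get

$$(1+o_P(1))\,\bar c=4\omega\theta+o_P(1/d)+\mathcal O_P(d^{-1/2}\|\tilde{\mathbf c}\|_N).$$

Apply $\Pi$ to Eq. 25 instead, and bound $\|\Phi^*(\boldsymbol\rho\tilde{\mathbf c})\|_F$ from below by Eq. 22. This gives

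$$\|\tilde{\mathbf c}\|_N\lesssim1/d+|\bar c|+N/d^{5/2}.$$

Together these imply $\|\tilde{\mathbf c}\|_N=o_P(d^{-1/2})$ and $\bar c=4\omega\theta+o_P(1/d)$.

*Step 3: the component along $U$.* Put $\mathbf t=\boldsymbol\rho\tilde{\mathbf c}-2\omega\mathbf b$. By Step 2, the projection of Eq. 25 onto $\mathcal T$ is

$$4\omega\,\Pi\Delta=(4\omega-8)\theta U+\Phi^*\mathbf t+o_P(N^{-1/2}).\tag{26}$$

It follows that $\|\Phi^*\mathbf t\|_F\lesssim N^{-1/2}$, and so $\|\mathbf t\|_N\lesssim1/d$ by Eq. 22.

By (K1) and Eq. 11, $|\bar b|\lesssim\sigma/(\tau\sqrt N)=o(1/d)$. Hence

$$\bar t=\langle\boldsymbol\rho-\mathbf 1,\tilde{\mathbf c}\rangle_N-2\omega\bar b=o_P(1/d).$$

Equation 22 now gives $\langle\Phi^*\mathbf t,U\rangle=o_P(d/N)$ and $\|U\|_F^2=(1+o_P(1))d^2/N$. Taking the inner product of Eq. 26 with $U$ yields

$$\langle\Delta,U\rangle=\Big(1-\frac2\omega\Big)\theta\frac{d^2}N+o_P\Big(\frac dN\Big).$$

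Equations 10 and 23 finish the proof. □

### 6.3 The PSD constraint

*Proof of Theorem 2* Since $\hat F(M)=\hat F(\hat M)+\|M-\hat M\|_{\hat Q}^2$, the matrix $\hat M_+$ is the projection of $\hat M$ onto the PSD cone in the norm $\|\cdot\|_{\hat Q}$. Projections are non-expansive. So if $M^*+W$ is PSD, then

$$\|\hat M_+-M^*-W\|_{\hat Q}\le\|\Delta\|_{\hat Q}\lesssim N^{-1/2}.$$

This bound was the only property of $\Delta$ used for Eq. 17. Part (a) therefore follows once we show that $\lambda_{\max}(-W)\le\theta$ with probability tending to one. Recall that $\theta\sim a/(2d)$.

We use twice the following consequence of Jensen's inequality: enlarging the covariance of a centred Gaussian vector cannot decrease the expectation of a convex function.

Suppose first that $N/d^2\to0$. By (K1), the event $K\succeq\tau I/2$ has probability tending to one. On this event, the covariance of $\mathbf b$ given the $\mathbf u_i$ is at most $(2\sigma/\tau)^2I$. So the expectation of $\|W\|_{op}$ on the event is at most

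$$\frac{2\sigma}{d^2}\,\mathbb E\Big\|\sum_in_i\phi_i\Big\|_{op},$$

where the $n_i$ are independent standard Gaussians.

For a unit vector $\mathbf e\in\mathbb R^p$, the variables $\langle\mathbf u_i,\mathbf e\rangle^2-1$ are independent, centred and uniformly sub-exponential. Condition on $\mathbf n$, and apply Bernstein's inequality on a $1/4$-net of size at most $9^p$. This gives

$$\mathbb E\Big\|\sum_in_i\phi_i\Big\|_{op}\le C\,\mathbb E\big(\sqrt p\,\|\mathbf n\|_2+p\|\mathbf n\|_\infty\big)\le C'\big(\sqrt{dN}+d\sqrt{\log N}\big).$$

Hence $\|W\|_{op}=o_P(1/d)$, as required.

For any $N$, the covariance of $W$ on $\mathcal T$, given the $\mathbf u_i$, is

$$\frac{\sigma^2}{2N}\hat C(\hat C+\omega)^{-2}\preceq\frac{\sigma^2}{8\omega N}\,\mathrm{Id}.$$

A symmetric $p\times p$ matrix that is standard Gaussian for the Frobenius inner product has expected largest eigenvalue at most $\sqrt{2p}$. The comparison above and Gaussian concentration give

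$$\lambda_{\max}(-W)\le(1+o_P(1))\,\sigma\sqrt{\frac p{4\omega N}}=(1+o_P(1))\,\theta\sqrt{\frac{C_0d^2}N}.\tag{27}$$

This completes part (a).

For part (b), Lemma 1 and $\mathbb E\|\Phi^*\boldsymbol\xi\|_F^2=\mathcal O(d/N)$ give $\|\hat G\|_F\lesssim d^{-1/2}$. By non-expansiveness, the normal equations and Eq. 15,

$$\|\hat M_+-M^*\|_{\hat Q}\le\|\hat M-M^*\|_{\hat Q}\lesssim d^{-1/2}.$$

Equations 9 and 15 then give the upper bound.

For the lower bound, Eq. 27 provides a constant $t\in(0,1]$ such that $M^*+tW$ is PSD with probability tending to one. On that event,

$$\begin{aligned}2\langle\hat G,\hat M_+-M^*\rangle&\ge\hat F(M^*)-\hat F(\hat M_+)\ge\hat F(M^*)-\hat F(M^*+tW)\\&=(2t-t^2)\hat Q(W)+2t\,\hat Q(\Delta,W).\end{aligned}$$

By Lemmas 1 and 2 and Eq. 15, the last expression has order at least $1/d$. Thus $d^{-1/2}\lesssim\|\hat M_+-M^*\|_F$, and Eq. 9 gives the lower bound. □

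### 6.4 The lower bound

*Proof of Theorem 3* Let $0<\delta\le1$. For $V\in\mathcal T$ with $\|V\|_F\le\delta$, define

$$dP_V=(1+k_V)\,dP,\qquad k_V(\mathbf z)=\tfrac12\operatorname{sign}(y\zeta)\sin\langle\phi,V\rangle.$$

The sign is symmetric and independent of $\mathbf g$, so $P_V\in\mathcal P$.

We need two moment bounds. Since $\langle\phi,V\rangle=\mathbb E[\mathbf g^\top V\mathbf g\mid\mathbf u]$, its $L^4$ norm is at most $C\|V\|_F$. Also, $\langle A_{12},X\rangle$ is a polynomial of degree two in independent Gaussian and sign variables. By hypercontractivity, its $L^4$ norm is at most $CQ(X)^{1/2}$.

Put $\psi=(1+k_V(\mathbf z_1))(1+k_V(\mathbf z_2))-1$, so that $\|\psi\|_{L^2}\le C\delta$. The quadratic part of $F_{P_V}$ is

$$Q_V(X)=Q(X)+\mathbb E[\psi\langle A_{12},X\rangle^2]\ge Q(X)/4\ge\|X\|_F^2.$$

Write the minimizer of $F_{P_V}$ as $M^*+\Delta_V$. Its normal equations are

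$$Q_V(\Delta_V,X)=\mathbb E[\psi\,r_{12}\langle A_{12},X\rangle].$$

Taking $X=\Delta_V$ and using Hölder's inequality gives $Q(\Delta_V)^{1/2}\le C\delta\sigma$. For $X\in\mathcal T$ of unit norm, the same equations then give

$$4(1+\omega)\langle\Delta_V,X\rangle=2\,\mathbb E[k_V(\mathbf z_1)\,r_{12}\langle A_{12},X\rangle]+\mathcal O(\delta^2\sigma).\tag{28}$$

For such $X$, the quantity $\langle A_{12},X\rangle$ depends only on $\mathbf g_1$ and $\mathbf g_2$. Moreover,

$$\mathbb E[\operatorname{sign}(y_1\zeta_1)\,r_{12}\mid\mathbf g_1,\mathbf g_2]=-2w\sqrt{2\nu/\pi},\qquad\mathbb E[\langle A_{12},X\rangle\mid\mathbf u_1]=\langle\phi_1,X\rangle.$$

Since $|\sin t-t|\le|t|^3$, the main term on the right of Eq. 28 equals

$$-2w\sqrt{2\nu/\pi}\,\Big(\frac{2p}{p+2}\langle V,X\rangle+\mathcal O(\delta^3)\Big).$$

Consequently $\|\Pi\Delta_V+\mu V\|_F\le C\delta^2\sigma$, for a number $\mu\asymp d^{-1/2}$ that does not depend on $V$.

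By comparison of volumes, the ball of radius $\delta$ in $\mathcal T$ contains $2^m$ points at mutual distance at least $\delta/2$. If $\delta$ is at most a small constant $\delta_0$, the corresponding minimizers are at mutual distance at least $\mu\delta/4$. Also,

$$\mathrm{KL}(P_V^{\otimes N}\,\|\,P^{\otimes N})\le N\,\mathbb Ek_V^2\le N\delta^2/2.$$

Choose $\delta^2=\min\{\delta_0^2,m/(4N)\}$. By Fano's inequality, any rule that identifies $V$ among these points errs, for some $V$, with probability at least

$$1-\frac{m/8+\log2}{m\log2}\ge\frac34$$

when $d$ is large. Apply this to the rule that selects the minimizer nearest to $\tilde M$. When the rule errs, $\|\tilde M-M^*-\Delta_V\|_F\ge\mu\delta/8$. The excess risk is then at least $\mu^2\delta^2/64$, which proves Eq. 7. □

## 7 Conclusion and discussion

On two Gaussian classes, square-loss DML with a full matrix comes within a factor $1+o(1)$ of the optimal objective with far fewer examples than parameters. It loses this accuracy when the two numbers become comparable, and regains it at the rate $\kappa\epsilon^*/N$. Pairs thus bring a $1/N^2$ rate early, as Ye et al. suggested, but the rate does not persist, and the order of the leading term in their bound is optimal.

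The results are asymptotic and concern one loss and one data model, together with its neighbourhood in Theorem 3. Under the PSD constraint, we have not determined the leading constant for $N=\mathcal O(d^{5/3})$ or when $N/d^2$ has a limit in $(0,C_0]$. The exact order of the first phase at $\lambda'=4\eta^2$ is also open. So is the shape of the curve for monotone losses such as the smoothed hinge, where the identity in Eq. 13 is not available.

## References

Bandeira, A. S., Lodhia, A., & Rigollet, P. (2017). Marčenko–Pastur law for Kendall's tau. *Electronic Communications in Probability*, *22*.

Bandeira, A. S., Maillard, A., Mendelson, S., & Paquette, E. (2024). Fitting an ellipsoid to a quadratic number of random points. arXiv:2307.01181.

Benaych-Georges, F., & Espana, T. (2025). Random matrices and U-statistics. arXiv:2509.25551.

Cao, Q., Guo, Z., & Ying, Y. (2016). Generalization bounds for metric and similarity learning. *Machine Learning*, *102*(1), 115–132.

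Clémençon, S., Lugosi, G., & Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. *The Annals of Statistics*, *36*(2), 844–874.

Dobriban, E., & Wager, S. (2018). High-dimensional asymptotics of prediction: Ridge regression and classification. *The Annals of Statistics*, *46*(1), 247–279.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*, *19*(3), 293–325.

Li, S., & Liu, Y. (2021). Learning rates for nonconvex pairwise learning. arXiv:2111.05232.

Liang, T., Rakhlin, A., & Zhai, X. (2020). On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. In *Conference on Learning Theory*.

Loog, M., & Viering, T. (2022). A survey of learning curves with bad behavior. arXiv:2211.14061.

Mason, B., Jain, L., & Nowak, R. (2017). Learning low-dimensional metrics. In *Advances in Neural Information Processing Systems 30*.

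Misiakiewicz, T. (2022). Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425.

Nakkiran, P. (2019). More data can hurt for linear regression: Sample-wise double descent. arXiv:1912.07242.

Potechin, A., Turner, P., Venkat, P., & Wein, A. S. (2023). Near-optimal fitting of ellipsoids to random points. In *Conference on Learning Theory*.

Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. *Annales de l'IHP Probabilités et Statistiques*, *45*(3), 802–817.

Shen, W., Yang, Z., Ying, Y., & Yuan, X. (2019). Stability and optimization error of stochastic gradient descent for pairwise learning. arXiv:1904.11316.

Torgerson, W. S. (1952). Multidimensional scaling: I. Theory and method. *Psychometrika*, *17*, 401–419.

Verma, N., & Branson, K. (2015). Sample complexity of learning Mahalanobis distance metrics. In *Advances in Neural Information Processing Systems 28*.

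Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.

Ye, H.-J., Zhan, D.-C., & Jiang, Y. (2019). Fast generalization rates for distance metric learning. *Machine Learning*, *108*, 267–295.

Zhang, L., Yang, T., & Jin, R. (2017). Empirical risk minimization for stochastic convex optimization: $O(1/n)$- and $O(1/n^2)$-type of risk bounds. In *Conference on Learning Theory*.

Zhu, B., Li, S., Yi, M., & Liu, Y. (2024). Stability and sharper risk bounds with convergence rate $\tilde O(1/n^2)$. arXiv:2410.09766.
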